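# The price of local repair in wireless sensor networks with independent failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master sensors of a known $n$-vertex network must be chosen again after each sensor has failed independently with probability $q\le 1/2$. We compare the expected size of the dominating set produced by a local repair with the expected optimum of the surviving network. For every fixed $q$, there are bipartite networks on which every repair strategy of locality $k$ loses a factor
$$\frac{1}{O(\ln n)}\exp\left(\Omega\left(\frac{\sqrt{\ln n}}{k^2(\ln\ln n)^3}\right)\right),$$
even with unlimited preprocessing. A polylogarithmic ratio thus requires $(\ln n)^{1/4-o(1)}$ communication rounds, although one round is known to suffice when links fail instead of sensors. Conversely, if $q\le n^{-a}$ for a constant $a>0$, there exist backup lists of constant length that achieve a polylogarithmic ratio with locality 2.

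## 1 Wireless sensor networks and local modification strategies

The master sensors of a wireless network must form a dominating set: every sensor is a master or has a master among its neighbours. When sensors break down, the masters have to be chosen again, and there is no time to start from scratch.

Boria, Murat and Paschos [3] proposed to prepare for this in advance. They compute an *a priori* dominating set $D$ and adapt it by a quick *modification strategy*, which keeps the surviving members of $D$ and promotes every survivor left undominated. They then study the best choice of $D$ for this strategy.

We take up the question behind their model. *Is there any quick modification strategy, however well prepared, that stays close to the optimum of the surviving network?*

Let $G=(V,E)$ be a graph on $n$ vertices. Vertices fail independently, and $V'$ denotes the set of survivors. A modification strategy $\mathtt M$ is a rule, possibly randomized, that associates with every $V'$ a dominating set $D'$ of $G[V']$. It may depend in any way on $G$ and on the failure probabilities, so the a priori solution is part of it. Writing $\gamma$ for the domination number, set
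$$\mathbb E(G,\mathtt M)=\mathbb E|D'|,\qquad \mathbb E^*(G)=\mathbb E\,\gamma(G[V']).$$
The *ratio* of $\mathtt M$ on $G$ is $\mathbb E(G,\mathtt M)/\mathbb E^*(G)$.

**Definition.** The strategy $\mathtt M$ is *$k$-local* if, for every vertex $v$, the probability $\Pr[v\in D'\mid V']$ depends only on which vertices within distance $k$ of $v$ in $G$ have survived.

The strategy of [3] is 1-local, whatever $D$ is. A distributed algorithm that runs for $k$ rounds after the sensors have detected their surviving neighbours is $(k+1)$-local. This remains true with unbounded messages and computation, with shared randomness, and even if failed sensors still relay messages.

Our main result answers the question in the negative.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $q\in(0,1/2]$, $k\ge1$ and $n\ge q^{-2}$, and set $h=\ln n/\ln(1/q)$. There is a bipartite graph on $n$ vertices such that, when each vertex fails independently with probability $q$, every $k$-local strategy has ratio at least*
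$$\frac{c}{\ln n}\,\exp\left(\frac{c\sqrt h}{k^2\ln^3 h}\right).$$

For fixed $q$ we have $h=\Theta(\ln n)$, which gives the following.

**Corollary 1.** *Fix $q\in(0,1/2]$. A ratio $(\ln n)^{O(1)}$ on all $n$-vertex graphs requires locality $\Omega\big((\ln n)^{1/4}/(\ln\ln n)^2\big)$. With constant locality, the ratio on some such graphs is $\exp\big(\Omega(\sqrt{\ln n}/(\ln\ln n)^3)\big)$.*

The parameter $h$ is the number of sensors needed for their simultaneous failure to have probability $1/n$. When it is small, a simple extension of the strategy of [3] works well. In a *list strategy*, each sensor stores an ordered list of members of its closed neighbourhood. Each survivor nominates the first surviving entry of its list, or itself if there is none. The nominated sensors form $D'$. Such a strategy is 2-local.

**Theorem 2.** *Let $G$ have degrees at most $\Delta$, where $\Delta\ge2$. Let its vertices fail independently, with possibly different probabilities, all at most $q\in(0,1/2]$. Set $\ell=\lceil\ln(\Delta+1)/\ln(1/q)\rceil$. There exist lists of length at most $\ell$ whose list strategy has ratio at most $(C\ell\ln\Delta)^\ell$, where $C$ is an absolute constant.*

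Taking $\Delta=n-1$ gives $\ell=\lceil h\rceil$. The two theorems then determine when quick repair is possible at quasi-polylogarithmic cost.

**Corollary 2.** *Let all vertices fail with probability $q=q(n)\in(0,1/2]$. Strategies of constant locality achieve ratio $\exp((\ln\ln n)^{O(1)})$ on all $n$-vertex graphs if and only if $h\le(\ln\ln n)^{O(1)}$.*

Theorem 1 is proved in Section 3 and Theorem 2 in Section 4.

## 2 A few words on a priori optimization and locality

The comparison of a priori strategies with reoptimization goes back to Jaillet [8] and to Bertsimas, Jaillet and Odoni [2]. For covering problems, the known results under independence are favourable. Grandoni et al. [7] proved that a fixed assignment of elements to sets is within a logarithmic factor of reoptimization when the elements arrive independently and the sets are reliable.

The closest work is that of Censor-Hillel, Dudeja and Giakkoupis [4]. They let the *edges* of a known graph fail independently. For dominating set they obtain ratio $O(\log\bar\Delta)$ in a single round, where $\bar\Delta$ is the maximum expected degree. Theorem 1 shows that nothing comparable holds for vertex failures.

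For worst-case inputs, Kuhn, Moscibroda and Wattenhofer [11] proved that a polylogarithmic ratio requires $\Omega(\sqrt{\log n/\log\log n})$ rounds, and that $O(\log n)$ rounds suffice for a logarithmic ratio. Fleming, Hopkins and Yoshida [5] recently proved an $\Omega(\log n)$ bound for ratio $(1-\varepsilon)\ln\Delta$ at large constant degree. Lower bounds with preprocessing are known in the Supported model [1, 6], where an adversary chooses the subgraph.

None of these lower bounds applies to independent failures in a known graph, and [4] shows that independence can remove the obstacle of [11] altogether. Our bound on the number of rounds is smaller than the worst-case bounds, but it holds in this much more favourable setting, where we know of no earlier bound that grows with $n$. Together with the algorithm of [11], it shows that for fixed $q$ the locality needed for a polylogarithmic ratio is $(\ln n)^{\Theta(1)}$.

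The proof uses some sensors as *switches*: the failure of one switch uncovers many vertices at once. We build a covering program on a $d$-dimensional torus. In each of the $d$ directions, a good solution must move a little mass along a long tube, one way or the other according to the state of a switch. A local strategy cannot see that switch from the middle of the tube. It loses a small factor in each direction, and these factors multiply.

The difficulty is that a surviving switch also relays information. If a switch governed a whole hyperplane, as it would in a product construction, the network would have small diameter. We therefore confine each switch to a small cell. This couples the $d$ directions, and the losses now combine through a Jacobian determinant. We place the cells so that this determinant stays close to the product of its diagonal entries.

Several ideas are borrowed. Multiplying small losses over the coordinates of a torus comes from parallel repetition. The gain of $\sqrt d$ from smooth cells is the phenomenon behind Raz's counterexample [14] and the spherical cubes of [10]. The cells are obtained by random carving, in the spirit of [12]. In Section 4, conditional marginals of an optimal solution are used as in [4], and the moment computation is of the kind used by Kim and Vu [9].

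## 3 Local strategies versus reoptimization

### 3.1 Covering programs with switches

A *switched program* $\Pi$ consists of finite sets $\mathcal W$ of switches, $\mathcal S$ of variables and $\mathcal R$ of rows. Each row $e$ has a nonempty set $\mathcal N(e)\subseteq\mathcal S$, a set $F(e)\subseteq\mathcal W$ and a demand $\beta_e\in(0,1]$.

Switches fail independently with probability $q\in(0,1/2]$, and $\omega$ denotes the set of failed switches. Row $e$ is *active* if $F(e)\subseteq\omega$. A vector $X\in\mathbb R_{\ge0}^{\mathcal S}$ is *feasible for $\omega$* if
$$\sum_{S\in\mathcal N(e)}X_S\ge\beta_e\qquad\text{for every active row }e.$$
Its cost is $\sum_SX_S$.

Let $H$ be the graph that joins each row $e$ to the members of $\mathcal N(e)\cup F(e)$. We use three quantities:

- $\mathrm{opt}$ is the expected minimum cost of a feasible vector;
- $\mathrm{loc}_k$ is the infimum of the expected cost over all maps $\omega\mapsto X(\omega)$ that are always feasible and in which each $X_S$ depends only on the switches within distance $k$ of $S$ in $H$;
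- the *size* of $\Pi$ is the larger of $|\mathcal W|+|\mathcal S|+|\mathcal R|$ and $\max_e\lceil1/\beta_e\rceil$.

**Proposition 1.** *Let $n$ exceed a suitable absolute constant, and let $\Pi$ have size $K\le n^{1/3}$. There is a bipartite graph $G$ on $n$ vertices on which, with failure probability $q$ at every vertex, each $k$-local strategy has ratio at least*
$$\frac{\mathrm{loc}_{k+1}}{4(3+\ln n)(1+\mathrm{opt})}.$$

**Proof.** Set $T=\lceil2\log_2n\rceil$ and $a_e=\lceil1/\beta_e\rceil$. The graph has four kinds of vertices:

- the switches;
- *servers* $(S,i,t)$, for $S\in\mathcal S$, $i\in\mathbb Z_K$ and $1\le t\le T$;
- *clients* $(e,i)$, for $e\in\mathcal R$ and $i\in\mathbb Z_K$;
- for each $S$, a set of $T$ *hubs*, adjacent to all servers of $S$.

Client $(e,i)$ is adjacent to the switches of $F(e)$ and to all servers $(S,i+r,t)$ with $S\in\mathcal N(e)$ and $0\le r<a_e$. There are at most $K(K+1)T\le n$ vertices so far. We reach $n$ by adding hubs to one variable. The graph is bipartite, with switches and servers on one side.

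*The optimum.* With probability at least $1-1/n$, every variable has a surviving hub and every class $\{(S,i,t):1\le t\le T\}$ has a surviving server. In that case, take all surviving switches, and one surviving hub and one surviving server per variable. These at most $2K$ vertices dominate every survivor except possibly the clients of active rows.

Let $X$ be optimal for $\omega$, and give each class $(S,i)$ the weight $X_S$. A client of an active row $e$ receives weight $a_e\sum_{S\in\mathcal N(e)}X_S\ge1$. By Lovász's theorem [13], a set system on at most $n$ elements has a cover whose size is at most $1+\ln n$ times its fractional covering number. So $(1+\ln n)K\sum_SX_S$ surviving servers suffice for these clients. Hence
$$\mathbb E^*(G)\le1+2K+(1+\ln n)K\,\mathrm{opt}\le(3+\ln n)K(1+\mathrm{opt}).$$

*A local strategy.* Let $\mathtt M$ be $k$-local and set $P(v)=\Pr[v\in D'\mid\omega]$. By independence, $P(v)$ depends only on the switches within distance $k$ of $v$ in $G$. Choose $S(e)\in\mathcal N(e)$ for every row, and define
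$$X_S=\frac4K\Big(\sum_{i,t}P(S,i,t)+\sum_{e:\,S(e)=S}\ \sum_iP(e,i)\Big).$$
The natural projection from $G$ to $H$ does not increase distances. Thus $X_S$ depends only on switches within distance $k+1$ of $S$ in $H$.

A client of an active row $e$ survives with probability at least $1/2$. It must then belong to $D'$ or have an adjacent server in $D'$. Summing over the $K$ clients of $e$ gives
$$\frac K2\le\sum_iP(e,i)+a_e\sum_{S\in\mathcal N(e)}\sum_{i,t}P(S,i,t).$$
Hence $\sum_{S\in\mathcal N(e)}X_S\ge2/a_e\ge\beta_e$, and $X$ is feasible. Its expected cost is at most $4\,\mathbb E(G,\mathtt M)/K$. Therefore $\mathbb E(G,\mathtt M)\ge K\,\mathrm{loc}_{k+1}/4$. ∎

### 3.2 Cells in general position

Let $\mathbb T=\mathbb R/\mathbb Z$. Let $\theta\in(0,1]$ be a constant, to be fixed in Section 3.5, and let the dimension $d$ be large in terms of $\theta$. Set
$$\Lambda=64(k+1)\ln d,\qquad \rho=\frac1{16(k+1)},\qquad \epsilon=\frac{\theta}{\Lambda^2\sqrt{d\ln d}},$$
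$$Q=\epsilon d,\qquad \zeta=\theta Q+1.$$
We assume throughout that $\Lambda\le\sqrt d$. The gap that we obtain will be $\exp(\Omega(Q))$, and all errors will be $\exp(O(\zeta))$. Constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\theta$. We write $\circ$ for the coordinatewise product and $\|\cdot\|$ for the Euclidean or operator norm.

**Lemma 1.** *Let $m=d-1$. There are $N\le\Lambda^m$ smooth functions $\phi_1,\dots,\phi_N:\mathbb T^m\to[0,1]$ such that:*

1. *their supports are pairwise disjoint and have $\ell_\infty$-diameter at most $\rho$;*
2. *their first partial derivatives are at most $\Lambda$ in absolute value, and their second partial derivatives are $O(d\Lambda^2)$;*
3. *the sum $\phi=\sum_i\phi_i$ satisfies $\int\phi^2\ge1/300$.*

**Proof.** Write $\lambda=1/\Lambda$, and define
$$B=\{y:\|y\|_1\le m\lambda,\ \|y\|_\infty\le\lambda\ln(2m)\},\qquad B^+=B+\{y:\|y\|_1\le3\lambda\}.$$
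Then $B^+\subseteq[-\rho/2,\rho/2]^m$, so both sets embed in $\mathbb T^m$.

In the $\ell_1$-ball of radius $m\lambda$, a given coordinate exceeds $t\lambda$ in absolute value on a fraction $(1-t/m)^m\le e^{-t}$ of the volume. So $B$ fills at least half of that ball, and
$$\mathrm{vol}\,B^+\le2(1+3/m)^m\,\mathrm{vol}\,B\le2e^3\,\mathrm{vol}\,B.$$
Let $N=\lceil1/\mathrm{vol}\,B^+\rceil$. Since $B\supseteq[-\lambda,\lambda]^m$, we have $N\le\Lambda^m$.

Choose $y_1,\dots,y_N\in\mathbb T^m$ independently and uniformly, and set
$$A_i=(y_i+B)\setminus\bigcup_{i'\ne i}(y_{i'}+B^+).$$
These sets are at pairwise $\ell_1$-distance at least $3\lambda$. Their expected total volume is
$$N\,\mathrm{vol}\,B\,(1-\mathrm{vol}\,B^+)^{N-1}\ge\frac1{8e^3}.$$
Fix a choice that attains this bound, and discard the empty sets.

Let $\phi_i$ be the convolution of $\max\{0,1-\mathrm{dist}_1(\cdot,A_i)/\lambda\}$ with a product of $m$ copies of a fixed smooth probability density, rescaled to be supported in $[-\lambda/(4m),\lambda/(4m)]$. Then $\phi_i\ge3/4$ on $A_i$, and its support lies within $\ell_1$-distance $5\lambda/4$ of $A_i$. This gives items 1 and 3.

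The function being smoothed is $\Lambda$-Lipschitz in each coordinate. Each partial derivative of the kernel has $L^1$-norm $O(m\Lambda)$. This gives item 2. ∎

We place one copy of this family across each direction $j\in\{1,\dots,d\}$. For $y\in\mathbb T^d$, let $y_{-j}$ be $y$ with its $j$-th coordinate removed. Given $s_j\in\{\pm1\}^{d-1}$ and $t_j\in\mathbb T^{d-1}$, define
$$\phi_{j,i}(y)=\phi_i(s_j\circ y_{-j}+t_j),\qquad \Phi_j=\sum_i\phi_{j,i}.$$
The support of $\phi_{j,i}$ lies in a thin tube in direction $j$. Let $\Gamma(y)$ be the $d\times d$ matrix with entries $\Gamma_{ja}(y)=\partial_a\Phi_j(y)$. Its diagonal is zero and its entries are at most $\Lambda$ in absolute value.

**Lemma 2.** *The $s_j$ and $t_j$ can be chosen so that, for every $y\in\mathbb T^d$ and every diagonal matrix $\Sigma$ with entries in $[-2,2]$,*
$$\|\Gamma(y)\|\le11\Lambda\sqrt{d\ln d}\qquad\text{and}\qquad \det\big(I+\epsilon\Sigma\Gamma(y)\big)=e^{O(\zeta)}.$$

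Here and below, $e^{O(\zeta)}$ denotes a quantity between $e^{-C\zeta}$ and $e^{C\zeta}$.

**Proof.** The determinant is affine in each diagonal entry of $\Sigma$. So it suffices to consider the $2^d$ matrices $\Sigma$ with entries $\pm2$.

Choose all $s_j,t_j$ independently and uniformly. Fix $y$ and $\Sigma$, and set $A=\epsilon\Sigma\Gamma(y)$. The points $s_j\circ y_{-j}+t_j$ are independent of the signs, and we condition on these points. The entries of $A$ are then independent and symmetric, and are bounded by $\eta=2\epsilon\Lambda$. The diagonal of $A$ is zero.

*The norm.* The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|A\|$ is at most twice the maximum of $a^{\mathsf T}Ab$ over $a,b$ in this net [15, Chapter 4]. Hoeffding's inequality gives $\Pr[a^{\mathsf T}Ab>t]\le e^{-t^2/(2\eta^2)}$. So, except with probability $81^dd^{-12.5d}$,
$$\|A\|\le10\eta\sqrt{d\ln d}=20\theta/\Lambda\le1/4.\tag{1}$$

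*The determinant.* Let $A_i$ be the leading $i\times i$ block of $A$. Let $r_i$ and $c_i$ be the vectors of the first $i-1$ entries of row $i$ and of column $i$. Define
$$b_i=\begin{cases}(I+A_{i-1})^{-1}c_i&\text{if }\|A_{i-1}\|\le1/2,\\0&\text{otherwise,}\end{cases}\qquad Y_i=r_i^{\mathsf T}b_i,$$
with $Y_1=0$. The vector $b_i$ is determined by the first $i-1$ rows, and $\|b_i\|\le2\eta\sqrt d$. Set $s=2\eta^2\sqrt d$. For every $\mu>0$,
$$\mathbb E\big[e^{\mu|Y_i|}\mid\text{rows }1,\dots,i-1\big]\le2e^{\mu^2s^2/2}.$$
Multiply these bounds, take $\mu=5\sqrt{\ln d}/s$, and apply Markov's inequality. Except with probability $2^dd^{-12.5d}$,
$$\sum_i|Y_i|\le5sd\sqrt{\ln d}=40\,\theta Q.\tag{2}$$
Under (1), the Schur complement formula gives $\det(I+A)=\prod_i(1-Y_i)$. Also $|Y_i|\le2\eta^2d\le1/2$. Hence (1) and (2) imply $|\ln\det(I+A)|\le80\,\theta Q$.

*All points at once.* Take a union bound over $\Sigma$ and over the $d^{10d}$ points of the grid of mesh $d^{-10}$. The total failure probability is at most $d^{10d}2^d(81^d+2^d)d^{-12.5d}<1$. Fix a successful choice.

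By item 2 of Lemma 1, moving from a grid point to any point of its grid cube changes $\Gamma$ by $O(d^{-6})$ in operator norm. Along this move $\|A\|\le1/2$, so $\ln\det(I+A)$ changes by at most $2d\cdot O(d^{-6})\le1$. Both claims follow. ∎

We fix such a choice from now on.

### 3.3 Switches and transport maps

Let $g=\lceil1/q\rceil$. To each pair $(j,i)$ we attach its own *group* of $g$ switches, said to have *direction* $j$. These groups make up $\mathcal W$. A group is *hit* if at least one of its members fails. This has probability $\pi=1-(1-q)^g\in[1-1/e,\,7/8]$. Set
$$\xi_{j,i}=\mathbf 1[\text{group }(j,i)\text{ is hit}]-\pi,\qquad f_j(y)=\sum_i\xi_{j,i}\,\phi_{j,i}(y).$$
The $\xi_{j,i}$ are independent and centred, and have variance at least $1/10$. Since the supports are disjoint, $|f_j|\le1$. For the same reason, the Jacobian matrix of $f=(f_1,\dots,f_d)$ at $y$ is $\Gamma(y)$ with each row multiplied by a number in $[-1,1]$.

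We need two profiles on the circle. Fix a smooth, even, nonzero function $\chi\ge0$ on $\mathbb T$, supported in $[-1/16,1/16]$, with $\chi\le1$ and $|\chi'|\le1$. Define $w$ and $u$ by
$$w(0)=0,\qquad w'(t)=\chi(t)-\chi(t-1/2),\qquad u(t)=w(t+1/4).$$
They have the following properties.

- The functions $u,w,u',w'$ and $|w'|$ are bounded by 1 in absolute value and are 1-Lipschitz.
- The support of $w'$ lies in $J=[-1/16,1/16]\cup[7/16,9/16]$. The support of $u'$ is at distance at least $1/8$ from $J$.
- On the two arcs of $J$, the function $u$ equals $\frac12\int\chi$ and $-\frac12\int\chi$ respectively. Hence $\int uw'=(\int\chi)^2>0$.

For $\alpha\in[-1,1]^d$ and $v\in\{u',w',|w'|\}$, define
$$L_{v,\alpha}(y)=\epsilon\sum_j\alpha_jf_j(y)v(y_j).$$
We write $L_0$ for $L_{|w'|,(1,\dots,1)}$. For fixed $y$ and $\alpha$, the terms of this sum are independent and centred. Hoeffding's lemma therefore gives
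$$\mathbb E\,e^{\pm L_{v,\alpha}(y)}\le e^{\epsilon^2d}\le e^{\zeta}.\tag{3}$$

These sums also vary slowly, for every $\omega$. If $\|y-y'\|_\infty\le3\epsilon$, Lemma 2 gives
$$\|f(y)-f(y')\|_1\le\sqrt d\cdot11\Lambda\sqrt{d\ln d}\cdot3\epsilon\sqrt d\le33\,\theta d.$$
Consequently,
$$|L_{v,\alpha}(y)-L_{v,\alpha}(y')|=O(\zeta).\tag{4}$$

Finally, for $v\in\{u,w\}$ and $\alpha\in[-1,1]^d$, define $\Psi_{v,\alpha}:\mathbb T^d\to\mathbb T^d$ by
$$\Psi_{v,\alpha}(y)_j=y_j+\epsilon\,\alpha_jf_j(y)v(y_j).$$

**Lemma 3.** *Let $x\in\mathbb T^d$ and $|r-\epsilon|\le\epsilon/(2d)$. For every $\omega$, the set $U=\Psi_{v,\alpha}^{-1}(x+[-r,r]^d)$ lies within $\ell_\infty$-distance $3\epsilon$ of $x$, and*
$$\mathrm{vol}\,U=(2\epsilon)^d\exp\big(-L_{v',\alpha}(x)+O(\zeta)\big).$$

**Proof.** The first claim holds because $\Psi=\Psi_{v,\alpha}$ moves each coordinate by at most $\epsilon$.

Its derivative is $I+\epsilon\Theta+\epsilon\Sigma_0\Gamma(y)$. Here $\Theta$ and $\Sigma_0$ are diagonal with entries in $[-1,1]$, and $\Theta_{jj}=\alpha_jf_j(y)v'(y_j)$. By Lemma 2, this derivative differs from $I$ by at most $1/2$ in norm. The lift of $\Psi$ to $\mathbb R^d$ is thus the identity plus a smooth periodic contraction, so $\Psi$ is a diffeomorphism of the torus.

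Factor the derivative as $(I+\epsilon\Theta)(I+\epsilon\Sigma\Gamma(y))$, where $\Sigma=(I+\epsilon\Theta)^{-1}\Sigma_0$ has entries in $[-2,2]$. Lemma 2 gives
$$\ln\det D\Psi(y)=\epsilon\,\mathrm{tr}\,\Theta+O(\epsilon^2d)+O(\zeta)=L_{v',\alpha}(y)+O(\zeta).$$
For $y\in U$, (4) lets us replace $y$ by $x$ on the right. A change of variables concludes the proof, since $(r/\epsilon)^d\in[1/2,2]$. ∎

### 3.4 The program

Let $\delta=1/\lceil4d/\epsilon\rceil$. A *site* is a point of $(\delta\mathbb Z/\mathbb Z)^d$, and a *label* is a point of $(\delta\mathbb Z\cap[-1,1])^d$. We write $[\,\cdot\,]$ for rounding every coordinate down to a multiple of $\delta$.

The variables are the pairs $(z,\tau)$ of a site and a label. For a site $x$ and a label $\sigma$, define
$$\mathcal N(x,\sigma)=\{(z,\tau):\ \|z-x-\epsilon\,\sigma\circ\tau\|_\infty\le\epsilon\},$$
$$\beta_\omega(x,\sigma)=(2\epsilon)^d\exp\big(L_0(x)+L_{w',\sigma}(x)\big).$$
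The set $\mathcal N(x,\sigma)$ contains $(x,0)$. The exponent lies in $[-2\epsilon d,2\epsilon d]$, so $\epsilon^d\le\beta_\omega(x,\sigma)\le1$.

Call the group $(j,i)$ *relevant at $x$* if $\phi_{j,i}(x)w'(x_j)\ne0$. At most one group per direction is relevant at $x$.

The rows are the triples $e=(x,\sigma,F)$, where $F$ contains at most one switch from each group relevant at $x$, and no other switch. We set
$$\mathcal N(e)=\mathcal N(x,\sigma),\qquad F(e)=F,\qquad \beta_e=\beta_F(x,\sigma).$$
Thus the demand of $e$ is computed as if exactly the switches of $F$ had failed.

The quantity $\beta_\omega(x,\sigma)$ depends only on which relevant groups are hit. It is nondecreasing in $\omega$, because $|w'|+\sigma_jw'\ge0$. So the active rows $(x,\sigma,F)$ have demand at most $\beta_\omega(x,\sigma)$. Equality is attained by putting in $F$ one failed switch from each relevant group that is hit. Therefore $X$ is feasible for $\omega$ if and only if
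$$\sum_{S\in\mathcal N(x,\sigma)}X_S\ge\beta_\omega(x,\sigma)\qquad\text{for all }x,\sigma.\tag{5}$$

**Proposition 2.** *This program satisfies $\mathrm{opt}\le e^{O(\zeta)}$.*

**Proof.** Fix $\omega$. For $y\in\mathbb T^d$, set $\tau(y)_j=f_j(y)w(y_j)$ and $S(y)=([y],[\tau(y)])$. For an absolute constant $C_1$, define
$$X_S=\int_{\{y:\ S(y)=S\}}e^{C_1\zeta+L_0(y)}\,dy.$$
By (3), the expected cost is at most $e^{(C_1+1)\zeta}$.

To check (5), fix $(x,\sigma)$. Let $U$ be the set of $y$ such that
$$\|y-\epsilon\,\sigma\circ\tau(y)-x\|_\infty\le\epsilon-2\delta.$$
Rounding changes the left side by at most $2\delta$, so $S(y)\in\mathcal N(x,\sigma)$ for all $y\in U$.

Now $y-\epsilon\,\sigma\circ\tau(y)=\Psi_{w,-\sigma}(y)$. By Lemma 3,
$$\mathrm{vol}\,U=(2\epsilon)^d\exp\big(L_{w',\sigma}(x)+O(\zeta)\big).$$
By (4), we have $L_0(y)=L_0(x)+O(\zeta)$ on $U$. The left side of (5) is therefore at least $e^{C_1\zeta-O(\zeta)}\beta_\omega(x,\sigma)$, and a large enough $C_1$ makes $X$ feasible. ∎

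The solution just built uses the states of switches that lie far away. The next lemma makes this precise.

**Lemma 4.** *If $u'(z_j)\ne0$, every switch of direction $j$ is at distance more than $k+1$ in $H$ from every variable $(z,\tau)$.*

**Proof.** Assign a *height* to each vertex of $H$ as follows.

- A variable or row with site $x$ has height $\mathrm{dist}(x_j,J)$.
- A switch of direction $j$ has height 0.
- A switch of a group $(j',i)$ with $j'\ne j$ has height $\mathrm{dist}(y_j,J)$, where $y$ is a fixed point in the support of $\phi_{j',i}$.

The height changes by at most $\rho$ along each edge. Indeed, the sites of a row and an adjacent variable differ by at most $2\epsilon\le\rho$ in each coordinate. A row adjacent to a switch of direction $j$ has $w'(x_j)\ne0$, so its height is 0. A row adjacent to a switch of a group $(j',i)$ with $j'\ne j$ has its site in the support of $\phi_{j',i}$, and this support has diameter at most $\rho$ in coordinate $j$.

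The variable $(z,\tau)$ has height at least $1/8$. Its distance to any switch of direction $j$ is thus at least $1/(8\rho)=2(k+1)$. ∎

**Proposition 3.** *There is an absolute constant $\kappa>0$ such that $\mathrm{loc}_{k+1}\ge\exp(\kappa Q-O(\zeta))$.*

**Proof.** Let $X(\omega)$ be as in the definition of $\mathrm{loc}_{k+1}$. For $y\in\mathbb T^d$, set $\sigma(y)_j=f_j(y)u(y_j)$. Apply (5) to the pair $([y],[\sigma(y)])$ and integrate over $y$. This gives
$$\sum_SX_S\,m_S\ \ge\ \int\beta_\omega([y],[\sigma(y)])\,dy,\tag{6}$$
where $m_S=\mathrm{vol}\{y:\ S\in\mathcal N([y],[\sigma(y)])\}$.

*The left side.* Let $S=(z,\tau)$. Every $y$ counted in $m_S$ satisfies
$$\|y+\epsilon\,\tau\circ\sigma(y)-z\|_\infty\le\epsilon+2\delta,$$
and $y+\epsilon\,\tau\circ\sigma(y)=\Psi_{u,\tau}(y)$. By Lemma 3,
$$m_S\le(2\epsilon)^d\exp\big(-L_{u',\tau}(z)+O(\zeta)\big).$$
The random variable $L_{u',\tau}(z)$ depends only on switches of directions $j$ with $u'(z_j)\ne0$. By Lemma 4, it is independent of $X_S$. Using (3), the expectation of the left side of (6) is at most
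$$(2\epsilon)^d\,e^{O(\zeta)}\ \mathbb E\sum_SX_S.$$

*The right side.* By (4), removing the rounding of $y$ changes the exponent in $\beta_\omega$ by $O(\zeta)$. Removing the rounding of $\sigma(y)$ changes it by at most $\epsilon d\delta\le\zeta$. So
$$\beta_\omega([y],[\sigma(y)])\ge(2\epsilon)^d\exp\Big(L_0(y)+\epsilon\sum_jf_j(y)^2u(y_j)w'(y_j)-O(\zeta)\Big).$$
We have $\mathbb EL_0(y)=0$ and $\mathbb Ef_j(y)^2=\pi(1-\pi)\Phi_j(y)^2$. The function $\Phi_j$ does not depend on $y_j$. Hence
$$\mathbb E\int f_j(y)^2u(y_j)w'(y_j)\,dy=\pi(1-\pi)\int\phi^2\int uw'\ \ge\ \kappa,\qquad \kappa=\frac{(\int\chi)^2}{3000}.$$
By Jensen's inequality over $\omega$ and $y$ together, the expectation of the right side of (6) is at least $(2\epsilon)^d\exp(\kappa Q-O(\zeta))$. Comparing the two sides proves the proposition. ∎

### 3.5 Proof of Theorem 1

Propositions 2 and 3 give an absolute constant $C_2$ such that
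$$\frac{\mathrm{loc}_{k+1}}{1+\mathrm{opt}}\ge\exp\big(\kappa Q-C_2(\theta Q+1)\big).$$
Fix $\theta=\min\{1,\kappa/(2C_2)\}$. The right side is then at least $\exp(\kappa Q/2-C_2)$.

Every strategy has ratio at least 1, and $h\ge2$. So the theorem is trivial, for small enough $c$, when $h$ is bounded by a constant or when $k>h^{1/4}$. Assume that $h$ is large and $k\le h^{1/4}$, and take
$$d=\left\lfloor\frac h{42\ln h}\right\rfloor.$$
Then $d$ is large and $\Lambda\le\sqrt d$, as required. Also $n\ge2^h$ is large.

We have $1/\epsilon\le d^2$, $1/\delta\le5d^3$ and $g+1\le2/q$. It follows that
$$|\mathcal S|\le(55d^6)^d,\qquad|\mathcal R|\le(110d^6/q)^d,\qquad|\mathcal W|\le dg\Lambda^{d-1},\qquad1/\beta_e\le d^{2d}.$$
The size of the program is thus at most $(d/q)^{7d}$. Since $q\le1/2$ and $h$ is large, $\ln(d/q)\le2\ln h\,\ln(1/q)$. Hence $21d\ln(d/q)\le\ln n$, and the size is at most $n^{1/3}$.

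Proposition 1 now gives a bipartite graph on $n$ vertices on which every $k$-local strategy has ratio $\Omega(e^{\kappa Q/2}/\ln n)$. Finally,
$$Q=\frac{\theta\sqrt d}{\Lambda^2\sqrt{\ln d}}=\Omega\left(\frac{\sqrt h}{k^2\ln^3h}\right).\qquad∎$$

**Remark 1.** Allowing a distributed algorithm to err does not help. Let $G$ be the graph of Theorem 1 for locality $k+2$, and let $t\ge1$ be a lower bound on the ratio there. Run a $k$-round algorithm on $n^3$ disjoint copies of $G$. Fix its coins, and let every undominated survivor join the output. This leaves a correct output unchanged and gives a $(k+2)$-local strategy on each copy.

The output sizes in the copies are independent, lie in $[0,n]$, and have means at least $t\,\mathbb E^*(G)$, where $\mathbb E^*(G)\ge1/2$. Apply Hoeffding's inequality to their sum and to the sum of the optima. The algorithm returns a dominating set within a factor $t/4$ of the optimum with probability at most $2e^{-n/8}$.

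## 4 Backup lists for reliable sensors

In this section, vertex $v$ fails with probability $q_v\le q\le1/2$, and $Z=V\setminus V'$ is the set of failed vertices. Each sensor will choose its next backup on the assumption that its earlier backups have failed. The following maximal inequality bounds the cost of these choices.

**Lemma 5.** *Let $X:2^V\to[0,1]$, and set $x(A)=\mathbb E\,X(Z\cup A)$. For all integers $s\ge0$ and $m\ge1$,*
$$\mathbb E\max_{A\subseteq Z,\ |A|\le s}x(A)\ \le\ e\,(sm+1)^s\,\mathbb E\,X(Z)+e^{-m}.$$

**Proof.** Write $q_A=\prod_{v\in A}q_v$, and consider only sets with $q_A>0$. By independence, $x(A)=\mathbb E[X(Z)\mathbf 1_{A\subseteq Z}]/q_A$. Let $A(Z)$ be a set attaining the maximum, and define
$$Y=\sum_A\frac{\Pr[A(Z)=A]}{q_A}\,\mathbf 1_{A\subseteq Z}.$$
Then $\mathbb EY=1$, and the expected maximum equals $\mathbb E[X(Z)Y]$.

Since $A(Z)\subseteq Z$, we have $\Pr[A(Z)\supseteq B']\le q_{B'}$ for every $B'$. So, for every set $B$,
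$$\mathbb E[Y\mid B\subseteq Z]=\sum_{B'\subseteq B,\ |B'|\le s}\frac{\Pr[A(Z)\cap B=B']}{q_{B'}}\le(|B|+1)^s.$$
The power $Y^i$ is a nonnegative combination of indicators $\mathbf 1_{B\subseteq Z}$ with $|B|\le si$. Hence $\mathbb EY^{i+1}\le(si+1)^s\,\mathbb EY^i$, and $\mathbb EY^{m+1}\le(sm+1)^{sm}$.

Set $b=e(sm+1)^s$. Splitting according to whether $Y\le b$ gives
$$\mathbb E[X(Z)Y]\le b\,\mathbb EX(Z)+b^{-m}\,\mathbb EY^{m+1}\le b\,\mathbb EX(Z)+e^{-m}.\qquad∎$$

**Proof of Theorem 2.** A dominating set of $G[V']$ has at least $|V'|/(\Delta+1)$ vertices, so
$$\frac n{\Delta+1}\le2\,\mathbb E^*(G).\tag{7}$$
For each $A\subseteq V$, fix a minimum dominating set $D^*(A)$ of $G-A$. Set $x_u(A)=\Pr[u\in D^*(Z\cup A)]$. Then $x_u(A)=0$ for $u\in A$. If $v\notin A$, then $v$ survives with probability at least $1/2$, so its closed neighbourhood $N[v]$ satisfies
$$\sum_{u\in N[v]}x_u(A)\ge\frac12.\tag{8}$$

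*The lists.* Let $L=2\ell\ln(\Delta+1)$. Draw independent thresholds $U_u$, uniform in $(0,1]$. Call $u$ *eligible for $A$* if $U_u\le Lx_u(A)$.

The list $u_1,u_2,\dots$ of $v$ is built by letting $u_i$ be the first vertex of $N[v]$, in a fixed order, that is eligible for $\{u_1,\dots,u_{i-1}\}$. The list ends after $\ell$ entries, or after the entry $v$, or when no eligible vertex exists. Its entries are distinct.

*Survivors with no surviving entry.* By (8), a fixed set $A$ of neighbours of $v$ has no eligible vertex in $N[v]$ with probability at most $e^{-L/2}=(\Delta+1)^{-\ell}$. There are at most $(\Delta+1)^{\ell-1}$ such sets with $|A|<\ell$. So the list of $v$ ends for lack of an eligible vertex with probability at most $1/(\Delta+1)$.

A list of $\ell$ entries fails entirely with probability at most $q^\ell\le1/(\Delta+1)$. A survivor whose list contains itself has a surviving entry. By (7), the expected number of survivors with no surviving entry is at most $4\,\mathbb E^*(G)$.

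*Vertices nominated from a list.* Such a vertex $u$ is eligible for some $A\subseteq Z$ with $|A|\le\ell-1$. The threshold $U_u$ is independent of $Z$, so this has probability at most
$$L\,\mathbb E\max_{A\subseteq Z,\ |A|\le\ell-1}x_u(A).$$
Apply Lemma 5 with $X(Z)=\mathbf 1[u\in D^*(Z)]$, $s=\ell-1$ and $m=\lceil\ln(L(\Delta+1))\rceil$. Since $\ell=O(\ln\Delta)$, we have $m=O(\ln\Delta)$. Summing over $u$ and using (7), the expected number of these vertices is at most
$$eL(\ell m)^{\ell-1}\,\mathbb E^*(G)+nLe^{-m}\le\big(eL(\ell m)^{\ell-1}+2\big)\,\mathbb E^*(G).$$

The ratio, averaged over the thresholds, is therefore at most $eL(\ell m)^{\ell-1}+6\le(C\ell\ln\Delta)^\ell$. Some choice of thresholds attains this bound. ∎

## 5 Conclusion

For dominating sets, a priori optimization can replace reoptimization when sensors are very reliable. When each sensor fails with a constant probability, no a priori solution and no modification strategy of constant locality achieves a polylogarithmic ratio on all networks. Independent failures of sensors are thus much harder to repair than independent failures of links.

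Several questions remain. For fixed $q$, the locality needed for a polylogarithmic ratio lies between $(\ln n)^{1/4-o(1)}$ and $O(\ln n)$, and we have not determined the exponent. Nor do we know whether constant locality can achieve ratio $n^{o(1)}$ in that case. Theorem 1 concerns general graphs and says nothing about planar or unit disk networks. Finally, the lists of Theorem 2 are defined through optimal solutions, and we have not studied the cost of computing them.

## References

[1] A. Balliu, T. Boudier, S. Brandt, and D. Olivetti. Tight lower bounds in the Supported LOCAL model. In *Proc. PODC*, 2024. arXiv:2405.00825.

[2] D. J. Bertsimas, P. Jaillet, and A. Odoni. A priori optimization. *Oper. Res.*, 38(6):1019–1033, 1990.

[3] N. Boria, C. Murat, and V. Th. Paschos. An emergency management model for a wireless sensor network problem. Cahier du LAMSADE 325, 2012.

[4] K. Censor-Hillel, A. Dudeja, and G. Giakkoupis. Distributed stochastic graph algorithms. arXiv:2605.21248, 2026.

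[5] N. Fleming, M. Hopkins, and Y. Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.

[6] K.-T. Foerster, J. Hirvonen, S. Schmid, and J. Suomela. On the power of preprocessing in decentralized network optimization. In *Proc. INFOCOM*, 2019. arXiv:1812.00854.

[7] F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski, and M. Singh. Set covering with our eyes closed. *SIAM J. Comput.*, 42(3):808–830, 2013.

[8] P. Jaillet. A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Oper. Res.*, 36(6):929–936, 1988.

[9] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20(3):417–434, 2000.

[10] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *Proc. FOCS*, 2008.

[11] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 63(2), article 17, 2016.

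[12] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13(4):441–454, 1993.

[13] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13:383–390, 1975.

[14] R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 40(3):771–777, 2011.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
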